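\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{On the Structure, Learning, and Simulation of\\ Products of Independent Group Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=X_1\cdots X_n$ be a product of independent, not necessarily identically distributed, random elements of an arbitrary finite group $G$. We prove that $X$ is $\ve$-close in total variation distance to a product of $\poly(\log|G|,1/\ve)$ independent factors of a simple form. Each is a mixture of a uniform distribution on $\poly(\log|G|,1/\ve)$ elements and of translates of some exceptional outcomes of the $X_i$, which keep their original probabilities. This is a non-commutative counterpart of the ``Gaussian plus sparse'' theorem of Daskalakis, Kamath and Tzamos for Poisson multinomial distributions.

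If every outcome of every $X_i$ has probability at least $\alpha$, it follows that $X$ can be learned from $\poly(\log|G|,1/\alpha,1/\ve)$ samples, whatever $n$ is. The learner's running time is exponential in this bound.

When the $X_i$ are uniform on given lists of $s$ elements, and the lists repeat with period $p$, we show that a long product can also be shortened efficiently. The product over $t$ periods can be sampled to within $\ve$ in total variation distance using $\poly(s,p,\log t,\log|G|,1/\ve)$ group multiplications. In particular, the position after $t$ steps of the simple random walk on a finite Cayley graph can be approximately sampled at a cost polylogarithmic in $t$ and $|G|$, and polynomial in the degree and $1/\ve$.
\end{abstract}

\section{Introduction}

Many random processes apply a long sequence of independent, invertible operations. A deck of cards passes through a network of random swaps, a matrix undergoes random row operations, or a quantum register passes through a circuit of random Clifford gates. In each case the net effect is a product $X=X_1\cdots X_n$ of independent random elements of a group $G$. We call its distribution an \emph{$(n,G)$-product}. The factors may all have different distributions, so the obvious description of $X$ has length at least $n$. A table of its probabilities has length $|G|$, which is exponentially large in the examples above.

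For sums of independent basis vectors of $\mathbb Z^k$, known as Poisson multinomial distributions (PMDs), Daskalakis, Kamath and Tzamos~\cite{DKT15} showed that far less information is needed. We ask how much of their theory survives without commutativity:
\begin{enumerate}
\item Is every $(n,G)$-product close to a simple one, whose complexity does not grow with $n$?
\item How many distributions are needed to $\ve$-cover the $(n,G)$-products in total variation distance?
\item How many samples are needed to learn an $(n,G)$-product?
\item Can a long product be sampled without performing its $n$ multiplications?
\end{enumerate}
In each case we aim for bounds polynomial in $\log|G|$, the number of bits in one sample.

\paragraph{Structure of Products}
The theorem of~\cite{DKT15} approximates any PMD by a discretized Gaussian plus an independent PMD with $\poly(k/\ve)$ summands. Sharper limit theorems followed in~\cite{DDKT16,DKS16}, and there are related results for integer sums with small support~\cite{DDS12,DDO13,DLS18}. These arguments reorder the summands or use the abelian Fourier transform, and their bounds are at least polynomial in the size of the summands' common support. For general groups, Tao~\cite{Tao15} proved that a symmetric measure whose convolution powers grow polynomially is controlled by a coset nilprogression. That result has ineffective constants, and it does not give a total variation approximation.

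A general group has no Gaussians. However, the property of the Gaussian that matters for covering and learning is that it has few parameters. We show that this property persists.

\begin{theorem}[Structure]\label{thm:intro}
Let $G$ be a finite group and $\ve\in(0,1)$. Every $(n,G)$-product is $\ve$-close in total variation distance to a product of $\poly(\log|G|,1/\ve)$ independent factors. Each factor is a mixture of a uniform distribution on a list of $\poly(\log|G|,1/\ve)$ elements and of two-sided translates of some outcomes of the original factors, taken with their original probabilities.
\end{theorem}

The lists play the role of the Gaussian. The retained outcomes, which we call \emph{jumps}, play the role of the sparse part. The probabilities of all outcomes of all the $X_i$ add up to $n$, while those of the jumps add up to only $\poly(\log|G|,1/\ve)$. The precise statement is Theorem~\ref{thm:struct}. It also applies to infinite groups, with $|G|$ replaced by the size of the support of $X$. For PMDs this costs factors of $\log n$, so it does not replace the theorem of~\cite{DKT15} in that case.

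\paragraph{Covers for Products}
Rare jumps can encode a great deal of information. Learning a sum of independent variables $X_i\in\{0,i\}$, $i\le n$, with arbitrary biases takes $\Omega(n)$ samples (see~\cite{DDS12} and the discussion in~\cite{DLS18}). Such a sum fits in a cyclic group of order $O(n^2)$. So Questions~2 and~3 have no polylogarithmic answer without some assumption. We call a product \emph{$\alpha$-balanced} if every outcome of every factor has probability at least $\alpha$. For instance, any product in which each factor is chosen by one fair coin is $\frac12$-balanced.

\begin{theorem}[Covers]\label{thm:cover}
For every finite group $G$ and $\alpha,\ve\in(0,1)$, there is a set of
$$2^{\poly(\log|G|,\,1/\alpha,\,1/\ve)}$$
distributions that $\ve$-covers, in total variation distance, the $\alpha$-balanced $(n,G)$-products for all $n$ simultaneously.
\end{theorem}

\paragraph{Learning Products}
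Hypothesis selection turns the cover into a learner.

\begin{theorem}[Learning]\label{thm:learn}
For every finite group $G$ and $\alpha,\ve\in(0,1)$, there is an algorithm that draws $\poly(\log|G|,1/\alpha,1/\ve)$ samples from an unknown $\alpha$-balanced $(n,G)$-product $X$ and, with probability at least $9/10$, outputs a distribution within $\ve$ of $X$ in total variation distance. It runs in time $2^{\poly(\log|G|,1/\alpha,1/\ve)}$. The same number of samples of $\phi(X)$ suffices to learn $\phi(X)$, for any known randomized map $\phi$ from $G$ to a finite set.
\end{theorem}

Thus a shuffle of $d$ cards made of arbitrarily many fair random swaps can be learned from $\poly(d/\ve)$ shuffled decks. The measured output of a $d$-qubit circuit of independent, $\alpha$-balanced random Clifford gates can be learned from $\poly(d/(\alpha\ve))$ runs, at any depth. The bounds previously available for a general group were, to our knowledge, the two trivial ones, which are linear in $n$ or in $|G|$. At least $\log_2|G|-1$ samples can be necessary (Section~\ref{sec:learn}).

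\paragraph{Simulating Random Walks}
A power $g^t$ can be computed with $O(\log t)$ multiplications. Question~4 asks for a randomized analogue. For general Markov chains described by circuits, such a speedup would put PSPACE in BPP. For walks on groups, Babai~\cite{Bab91} showed that the \emph{limiting} distribution can be sampled in polynomial time, even if the walk takes exponentially long to reach it; see also~\cite{CLM95,Dix08}. We show that the distribution at \emph{every} time can be sampled in polynomial time.

\begin{theorem}[Simulation]\label{thm:sim}
There is a randomized algorithm with the following properties. Its input consists of lists $S_1,\dots,S_p$ of $s$ elements each from a finite group $G$, a bound $L\ge\max(1,\ln|G|)$, an integer $t\ge1$, and $\ve\in(0,1)$. Let $X$ be the product of $pt$ independent factors that are uniform on $S_1,\dots,S_p,S_1,\dots,S_p,\dots$ in turn, and let $K=p+\lceil\log_2t\rceil$. The algorithm performs
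$$O\!\left(Ks+\frac{K^3L^6}{\ve^2}\log^2\frac{2KL}{\ve}\right)$$
multiplications in $G$, and outputs an element $\tilde X$ with $\dtv(X,\tilde X)\le\ve$.
\end{theorem}

The case $p=1$ is the simple random walk on a directed Cayley graph. The walk need not be symmetric or lazy. The algorithm accesses the group only by multiplying, and its remaining work is to draw random permutations and indices.

Theorem~\ref{thm:sim} has a consequence in complexity theory. Consider two such walks on invertible matrices over a finite field, with their lengths written in binary. Deciding whether their endpoints are at distance at most $1/4$ or at least $3/4$ reduces to the Statistical Difference problem, and so lies in SZK~\cite{SV03}. By comparison, testing the convergence of a general Markov chain at a time written in binary is PSPACE-complete~\cite{BBM11}.

The closest earlier techniques are spectral. Derandomized squaring~\cite{RV05} approximates the square of a walk by correlating two consecutive steps, and it has been used to approximate high powers~\cite{AKM20}. Related generators fool group products and regular branching programs~\cite{KNP11,BRRY14}. Every Cayley graph also has a spectral sparsifier with polylogarithmically many generators~\cite{HLM25,BKLM25}. The generic conversion from spectral error to total variation error, however, loses a factor of $\sqrt{|G|}$. Our main task is to avoid that loss.

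\subsection{Approach}

\paragraph{Structure}
The entropy of $X_1\cdots X_i$ increases with $i$ and never exceeds $L=\ln|G|$. So we can cut the sequence into $O(L/h)$ intervals, each of which is a single factor or adds entropy at most $h$. As in the entropy method for random walks~\cite{KV83,BDKY15}, the randomness of an interval of the second kind is mostly hidden by the product that precedes it. This suggests replacing the interval by a few samples from it, in the spirit of Croot and Sisask~\cite{CS10}.

Sampling reproduces the part of the distribution on which likelihood ratios are bounded. The entropy bound only shows that the remaining part has mass $O(h)$. Summed over $L/h$ intervals, this gives the useless bound $O(L)$, however small $h$ is.

We get past this by using both sides of the interval. An element $v$ in the middle of a product can be hidden by what precedes it or by what follows it. Given $v$, these two events are \emph{independent}. The mass that escapes is therefore a product of two small quantities, and after the jumps are set aside it is much smaller than $h$. The idea is reminiscent of Gleason's use of a convolution of two bump functions to gain a second derivative~\cite{Gle52}.

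\paragraph{Cover and Learning}
A balanced product has few jumps, since each has probability at least $\alpha$. The approximation then has a short description, and we enumerate all such descriptions. This route from structure to covers to learning is that of~\cite{DKT15}.

\paragraph{Simulation}
We keep a list $x_1,\dots,x_m$ that represents one step of the walk. To represent two steps, we draw a random permutation $\pi$ and replace each $x_i$ by $x_ix_{\pi(i)}$. Independent resampling would not work, because an error in the drift would be amplified exponentially by later doublings. A permutation makes no first-order error. What remains is an average of products of two centered terms. The past absorbs the first term of each product, the future absorbs the second, and the randomness of $\pi$ makes the products cancel.

\section{Preliminaries}

\subsection{Parameters}\label{sec:params}
In Sections~\ref{sec:struct} and~\ref{sec:cover}, $L\ge1$ is an upper bound on $\ln|\supp X|$, and
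$$\lambda=\frac{c_0\ve}{L},\qquad h=\lambda^4,\qquad m=\lceil\lambda^{-10}\rceil,$$
where $c_0\le1/10$ is a small absolute constant. Section~\ref{sec:sim} makes its own choice of $m$. All constants hidden by $O(\cdot)$ are absolute. We have not tried to optimize exponents.

\subsection{Definitions}
A \emph{law} is a finitely supported probability distribution on $G$. We write $\mu_i$ for the law of $X_i$. Juxtaposition of functions on $G$ denotes convolution, and a group element is identified with its point mass. Thus $X$ has law $\mu_1\cdots\mu_n$, and $(fv)(z)=f(zv^{-1})$ for $v\in G$. Pointwise multiplication is written $\odot$, and square roots of functions are pointwise. The norm $\|\cdot\|$ is the $\ell_2$ norm for functions and the operator norm for matrices. We have $\dtv(a,b)=\frac12\|a-b\|_1$. Entropy $H$ is measured in nats.

\begin{definition}
Let $\sigma$ be a law, $Z\sim\sigma$, and $f\in\ell_2(G)$. The \emph{right} and \emph{left variances} of $f$ are
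$$V_\sigma(f)=\E\|fZ-f\sigma\|^2=\|f\|^2-\|f\sigma\|^2,\qquad V'_\sigma(f)=\E\|Zf-\sigma f\|^2=\|f\|^2-\|\sigma f\|^2.$$
\end{definition}

The reflection $(\Pi f)(z)=f(z^{-1})$ preserves norms and reverses the order of convolution. So each statement about right multiplication has a mirror image for left multiplication. We mark mirrored quantities with a prime.

\begin{definition}\label{def:sketch}
Let $I=\{l,\dots,r\}$ be an interval of indices. A \emph{sketch of $I$ of size $m$} is a law of the form
$$(1-q)\cdot\frac1m\sum_{j=1}^m B_j\;+\sum_{(i,x)\in J}\mu_i(x)\cdot\big(w_l\cdots w_{i-1}\,x\,w_{i+1}\cdots w_r\big).$$
Here $B_1,\dots,B_m\in\supp(\mu_l\cdots\mu_r)$, and $w_i\in\supp\mu_i$ for $i\in I$. The set $J$ of \emph{jumps} consists of pairs $(i,x)$ with $i\in I$ and $x\in\supp\mu_i$, and it satisfies $q:=\sum_{(i,x)\in J}\mu_i(x)\le1$.
\end{definition}

In words, a sketch outputs either an entry of a short list or a fixed reference word with one letter changed. Its support lies in that of $\mu_l\cdots\mu_r$. The law $\mu_i$ is itself a sketch of $\{i\}$, with every outcome a jump.

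\section{Structure of Products}\label{sec:struct}

The following statement implies Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:struct}
Let $X_1,\dots,X_n$ be independent, finitely supported random elements of any group, with product $X$. Let $L\ge\max(1,\ln|\supp X|)$ and $\ve\in(0,1)$. There are a partition of $[n]$ into $M=O(L^5/\ve^4)$ consecutive intervals, and sketches $\gamma_1,\dots,\gamma_M$ of these intervals of size $m=O(L^{10}/\ve^{10})$, such that
$$\dtv(\mu_1\cdots\mu_n,\;\gamma_1\cdots\gamma_M)\le\ve.$$
\end{theorem}

The proof has three steps.

\paragraph{Step 1}
Think of $a$ as the law of the past, $\beta$ as the law of an interval, and $c$ as the law of the future. We show that fixing the value $v$ of the interval gives a law dominated by the original one, apart from a piece whose mass is a product of two squared distances.

\begin{lemma}[Two-Sided Absorption]\label{lem:absorb}
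Let $a,\beta,c$ be laws, and put $f=\sqrt a$ and $f'=\sqrt c$. For every $v\in G$ we can write $avc=R_v+E_v$, where
$$0\le R_v\le 8\,a\beta c\ \text{ pointwise},\qquad \|E_v\|_1\le16\,\|fv-f\beta\|^2\,\|vf'-\beta f'\|^2.$$
\end{lemma}

The proof is in Section~\ref{app:absorb}.

\paragraph{Step 2}
Next we sketch an interval whose two variances are at most $h$. We declare an outcome to be a jump if it alone moves the past or the future appreciably. A martingale argument shows that, in the absence of jumps, the product in Lemma~\ref{lem:absorb} has expectation $O(\lambda h)$. The gain of $\lambda$ over the trivial bound $O(h)$ is what makes the errors summable.

\begin{lemma}\label{lem:sketch}
Let $I=\{l,\dots,r\}$ and $\beta=\mu_l\cdots\mu_r$. Let $a,c$ be laws with $V_\beta(\sqrt a)\le h$ and $V'_\beta(\sqrt c)\le h$. There is a random sketch $\gamma$ of $I$ of size $m$ such that:
\begin{enumerate}
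\item $\E\|a(\gamma-\beta)c\|_1=O(\lambda h)$;
\item $\E\,V_{\gamma\sigma}(\sqrt a)\ge V_{\beta\sigma}(\sqrt a)-h/2$ for every law $\sigma$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{app:sketch}.

\paragraph{Step 3}
Finally we choose the intervals. Sketching one interval changes the past of all later ones, possibly by much more than $h$. We therefore work from left to right, and choose each interval relative to the past as already sketched. The second part of Lemma~\ref{lem:sketch} ensures that the sketched past still gains entropy, which bounds the number of intervals. Section~\ref{app:greedy} gives the details and completes the proof of Theorem~\ref{thm:struct}.

\section{Covers for Products}\label{sec:cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Theorem~\ref{thm:struct} with $L=\max(1,\ln|G|)$ and accuracy $\ve/2$. By padding with identity factors, we may take $M$ to depend only on $L$ and $\ve$. In an $\alpha$-balanced product, each sketch has at most $1/\alpha$ jumps, because their probabilities add up to at most $1$. So each sketch has at most $m+1/\alpha$ outcomes.

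Let $D=\lceil 2M(m+1/\alpha)/\ve\rceil$. Round the probabilities of each sketch up or down to multiples of $1/D$, keeping their sum equal to $1$. This moves each sketch by at most $\ve/(2M)$ in total variation distance, and so moves the product by at most $\ve/2$. The result is a product of $M$ uniform distributions on lists of length $D$. There are at most $|G|^{MD}$ such products, and they form the cover.
\end{proof}

\section{Learning Products}\label{sec:learn}

We use the following standard form of hypothesis selection.

\begin{theorem}[Minimum distance estimate, {\cite[Chapter 6]{DL01}}]\label{thm:select}
Let $P_1,\dots,P_N$ be known distributions on a finite set $\Omega$. From $O(\log(2N)/\delta^2)$ samples of any distribution $P$ on $\Omega$, one can select an index $j$ such that $\dtv(P_j,P)\le3\min_i\dtv(P_i,P)+\delta$ with probability at least $9/10$. The selection takes $\poly(N,|\Omega|,1/\delta)$ arithmetic operations.
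\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Enumerate the $(\ve/6)$-cover of Section~\ref{sec:cover}, tabulate each member by convolution, and apply Theorem~\ref{thm:select} with $\delta=\ve/2$. A randomized map cannot increase total variation distance. So the images of the cover under $\phi$ cover the possible laws of $\phi(X)$, and the same argument applies to them.
\end{proof}

The dependence on $\log|G|$ cannot be removed. The uniform distribution on a hyperplane of $\mathbb F_2^d$ is a $\frac12$-balanced product, and any two such distributions are at distance $1/2$. Draw the hyperplane at random. After at most $d-2$ samples, at least three hyperplanes remain possible, and they are equally likely. So a learner with $\ve<1/4$ needs at least $d-1$ samples.

\section{Simulating Random Walks}\label{sec:sim}

In this section $G$ is finite and $L\ge\max(1,\ln|G|)$. The \emph{law of a list} is the law of a uniformly random entry. For lists $x,y$ of length $m$, define
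$$\texttt{Merge}(x,y)=(x_1y_{\pi(1)},\dots,x_my_{\pi(m)}),$$
where $\pi$ is a fresh, uniformly random permutation of $[m]$. The law of the merged list can be very far from the convolution of the two original laws. We show that it is nevertheless a good substitute when it is used many times.

\begin{lemma}[Merging Lemma]\label{lem:merge}
Let $x,y$ be lists of even length $m$ with laws $\mu,\mu'$, and let $\nu$ be the law of $\texttt{\upshape Merge}(x,y)$ given $\pi$. For every law $\omega$ and every $N\ge1$,
$$\E_\pi\,\dtv\big((\nu\omega)^N,(\mu\mu'\omega)^N\big)=O\!\left(\frac{L^{5/2}}{\sqrt m}+\frac{L^3\ln(2N)}{\sqrt N}\right).$$
\end{lemma}

The same permutation is used in all $N$ repetitions, and yet the error does not grow with $N$. The proof is in Section~\ref{app:sim}.

Set $R=C_0KL^3/\ve$ for a large absolute constant $C_0$. Let $m$ be the least multiple of $2s$ that is at least $R^2$, and let $N_0=\lceil R^2\ln^2R\rceil$. The algorithm is shown in Figure~\ref{fig:alg}.

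\begin{figure}[h]
\centering
\framebox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item If $t<2N_0$, sample the product directly and stop.
\item Repeat each entry of each $S_i$ exactly $m/s$ times. Set $z\leftarrow S_1$. For $i=2,\dots,p$, set $z\leftarrow\texttt{Merge}(z,S_i)$.
\item Let $T$ be the empty product. While $t\ge2N_0$:
\begin{enumerate}
\item if $t$ is odd, multiply $T$ on the left by a random entry of $z$;
\item set $t\leftarrow\lfloor t/2\rfloor$ and $z\leftarrow\texttt{Merge}(z,z)$.
\end{enumerate}
\item Output the product of $t$ independent random entries of $z$, followed by $T$.
\end{enumerate}
\end{minipage}}
\caption{The simulation algorithm}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Step~1 is exact and uses at most $2pN_0$ multiplications. Otherwise there are at most $K$ merges, and the algorithm uses $O(Km+N_0)$ multiplications. Both counts are within the stated bound.

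To bound the error, let $\sigma_i$ be the law of $S_i$. Given the permutations drawn so far, let $\sigma_z$ and $\sigma_T$ be the laws of the list $z$ and of the element $T$. Just before the $i$th list is merged in Step~2, we track the law $(\sigma_z\sigma_i\cdots\sigma_p)^t$. In Step~3 we track $\sigma_z^t\sigma_T$. The tracked law starts as the law of $X$, and it ends as the law of the output given all the permutations.

Moving one factor $\sigma_z$ into $\sigma_T$ does not change the tracked law. Each merge changes it by a substitution of the kind in Lemma~\ref{lem:merge}, with $N\ge N_0$. In Step~2 we have $\omega=\sigma_{i+1}\cdots\sigma_p$. In Step~3, $\omega$ is the identity, and the trailing factor $\sigma_T$ cannot increase the distance. Since $\ln(2N)/\sqrt N=O(1/R)$ for $N\ge N_0$, each merge has expected error $O(L^3/R)=O(\ve/(C_0K))$. The expected total error is at most $\ve$ when $C_0$ is large. Averaging over the permutations cannot increase the distance, by convexity.
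\end{proof}

\appendix

\section{Useful Tools}

For laws $a,b$ we use the standard inequalities
\begin{equation}\label{eq:metrics}
\|a-b\|_1\le2\|\sqrt a-\sqrt b\|,\qquad \|\sqrt a-\sqrt b\|^2\le\KL(a\,\|\,b),\qquad 2\dtv(a,b)^2\le\KL(a\,\|\,b).
\end{equation}
Convolution satisfies $\|fg\|\le\|f\|\|g\|_1$ and $\|fg\|_1\le\|f\|_1\|g\|_1$. Multiplication by a group element preserves both norms. The next lemma collects well-known facts about entropy.

\begin{lemma}\label{lem:entropy}
Let $a,\sigma,\rho$ be laws and $Z\sim\sigma$. Then
\begin{enumerate}
\item $H(a\sigma)-H(a)=\E\,\KL(aZ\,\|\,a\sigma)\ge V_\sigma(\sqrt a)\ge0$;
\item $H(\rho a\sigma)-H(\rho a)\le H(a\sigma)-H(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity holds because $a\sigma=\E[aZ]$ and every translate of $a$ has entropy $H(a)$. By~\eqref{eq:metrics}, the expected divergence is at least $\E\|\sqrt a\,Z-\sqrt{a\sigma}\|^2$. This is at least $V_\sigma(\sqrt a)$, since the mean minimizes the expected squared distance. The second part is the data processing inequality for left convolution by $\rho$.
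\end{proof}

We also need the following consequence of the matrix Khintchine inequality. It follows from the Hermitian version in~\cite{Tro16} by dilation.

\begin{proposition}\label{prop:khintchine}
If $T_1,\dots,T_k$ are real $d\times d$ matrices and $\epsilon_1,\dots,\epsilon_k$ are independent uniform signs, then $\E\|\sum_j\epsilon_jT_j\|^2=O(\ln(2d))\sum_j\|T_j\|^2$.
\end{proposition}

\section{Details from Section~\ref{sec:struct}}

\subsection{Absorbing an Element on Either Side}\label{app:absorb}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Define the exceptional sets
$$A=\{x: a(x)>4(a\beta)(xv)\},\qquad A'=\{y: c(y)>4(\beta c)(vy)\}.$$
We have $(avc)(z)=\sum_{xvy=z}a(x)c(y)$. Let $E_v(z)$ collect the terms with both $x\in A$ and $y\in A'$, and let $R_v(z)$ collect the others.

The terms with $x\notin A$ add up to at most $4\sum_{xvy=z}(a\beta)(xv)\,c(y)=4(a\beta c)(z)$. The terms with $y\notin A'$ add up to at most $4\sum_{xvy=z}a(x)\,(\beta c)(vy)=4(a\beta c)(z)$. Hence $0\le R_v\le8a\beta c$.

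Next, $\|E_v\|_1=a(A)\,c(A')$. Jensen's inequality gives $f\beta\le\sqrt{a\beta}$ pointwise. So for $x\in A$ we have $(f\beta)(xv)<f(x)/2$, whereas $(fv)(xv)=f(x)$. Summing the squared differences over $x\in A$ gives $a(A)\le4\|fv-f\beta\|^2$. The mirror argument gives $c(A')\le4\|vf'-\beta f'\|^2$.
\end{proof}

\subsection{Sketching One Interval}\label{app:sketch}

We work under the hypotheses of Lemma~\ref{lem:sketch}. Put $f=\sqrt a$, $f'=\sqrt c$ and $B=X_l\cdots X_r$. Let $g_{l-1}=f$, and for $i\in I$ define
$$g_i=g_{i-1}\mu_i,\qquad D_i(x)=\|g_{i-1}x-g_i\|^2,\qquad d_i=\E D_i(X_i)=\|g_{i-1}\|^2-\|g_i\|^2.$$
Then $\sum_id_i=V_\beta(f)\le h$. Define $D'_i(x)$ in the mirrored way, starting from $f'$ at the right end of $I$. The jumps are
$$J=\{(i,x):i\in I,\ x\in\supp\mu_i,\ \max(D_i(x),D'_i(x))>\lambda\}.$$
Let $q_i=\Pr[(i,X_i)\in J]$ and $q=\sum_iq_i$. Markov's inequality gives
\begin{equation}\label{eq:q}
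q\le2h/\lambda=2\lambda^3<1.
\end{equation}
Let $N$ be the number of $i\in I$ with $(i,X_i)\in J$.

\begin{lemma}\label{lem:fourth}
We have $\E\big[\|fB-f\beta\|^4\,\mathbf 1_{N=0}\big]=O(\lambda h)$, and likewise for $\|Bf'-\beta f'\|^4$.
\end{lemma}
\begin{proof}
By telescoping, $fB-f\beta=\sum_{i\in I}\xi_i$, where
$$\xi_i=(g_{i-1}X_i-g_i)X_{i+1}\cdots X_r.$$
Reveal the factors from right to left. Given $X_{i+1},\dots,X_r$, the vector $\xi_i$ has mean zero, and $\|\xi_i\|^2=D_i(X_i)$.

Let $\xi_i^\circ=\xi_i\mathbf 1_{(i,X_i)\notin J}$, and let $b_i$ be its conditional mean. Since $-b_i$ is the conditional mean of $\xi_i\mathbf 1_{(i,X_i)\in J}$, Cauchy--Schwarz gives $\|b_i\|\le\sqrt{d_iq_i}$. Hence $\sum_i\|b_i\|\le\sqrt{hq}\le\sqrt h$.

The vectors $\xi_i^\circ-b_i$ are martingale differences. They have norm at most $2\sqrt\lambda$, conditional second moment at most $d_i$, and therefore conditional fourth moment at most $4\lambda d_i$. Every partial sum has second moment at most $h$. For any vectors $W,\xi$,
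$$\|W+\xi\|^4\le\|W\|^4+4\|W\|^2\langle W,\xi\rangle+8\|W\|^2\|\xi\|^2+3\|\xi\|^4.$$
Applying this at each step of the martingale gives
$$\E\Big\|\sum_i(\xi_i^\circ-b_i)\Big\|^4\le\sum_i(8h+12\lambda)d_i\le20\lambda h.$$
When $N=0$, we have $fB-f\beta=\sum_i(\xi_i^\circ-b_i)+\sum_ib_i$. So the expectation in the lemma is at most $8(20\lambda h+h^2)=O(\lambda h)$. The second claim is the mirror image of the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $\beta_0$ be the law of $B$ given $N=0$. Draw $B_1,\dots,B_m\sim\beta_0$ and $w_i\sim\mu_i$ for $i\in I$, all independently. Let $\gamma=\gamma^{\rm list}+\gamma^{\rm jump}$ be the resulting sketch, split into the two terms of Definition~\ref{def:sketch}.

\emph{The bias.} Regarding $B$ as a point mass, we have $\E\gamma=(1-q)\beta_0+\E[N\cdot B]$ and $\beta=\Pr[N=0]\,\beta_0+\E[\mathbf 1_{N\ge1}\cdot B]$. Since $\E N=q$, we also have $\Pr[N=0]-(1-q)=\E(N-1)_+$. Therefore
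\begin{equation}\label{eq:bias}
\|\E\gamma-\beta\|_1\le2\,\E(N-1)_+\le\E[N(N-1)]\le q^2.
\end{equation}

\emph{The list.} Decompose each $aB_jc$ by Lemma~\ref{lem:absorb}. At each point $z$, the values $R_{B_j}(z)$ are i.i.d.\ and lie in $[0,8(a\beta c)(z)]$. So their average has standard deviation at most $4(a\beta c)(z)/\sqrt m$. Summing over $z$, and using $1-q\le\Pr[N=0]$, we get
\begin{align*}
\E\big\|a(\gamma^{\rm list}-\E\gamma^{\rm list})c\big\|_1
&\le\frac4{\sqrt m}+32\,\E\big[\|fB-f\beta\|^2\,\|Bf'-\beta f'\|^2\,\mathbf 1_{N=0}\big]\\
&=\frac4{\sqrt m}+O(\lambda h).
\end{align*}
The last step uses Cauchy--Schwarz and Lemma~\ref{lem:fourth}.

\emph{The jumps.} Fix $(i,x)\in J$. Let $u=w_l\cdots w_{i-1}$ and $u'=w_{i+1}\cdots w_r$, with laws $\beta_<$ and $\beta_>$. Convolution contracts $\ell_2$, so $V_{\beta_<}(f)\le V_\beta(f)\le h$. If $\tilde u$ is an independent copy of $u$, then~\eqref{eq:metrics} gives
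$$\E\|au-a\beta_<\|_1\le\E\|au-a\tilde u\|_1\le2\,\E\|fu-f\tilde u\|\le2\sqrt{2h}.$$
The same bound holds for $\E\|u'c-\beta_>c\|_1$. Hence $\E\|auxu'c-a\beta_<x\beta_>c\|_1\le6\sqrt h$. Summing over $J$ with the weights $\mu_i(x)$ gives $\E\|a(\gamma^{\rm jump}-\E\gamma^{\rm jump})c\|_1\le6q\sqrt h$.

Together, these three bounds give
$$\E\|a(\gamma-\beta)c\|_1\le q^2+\frac4{\sqrt m}+6q\sqrt h+O(\lambda h).$$
By~\eqref{eq:q} and Section~\ref{sec:params}, every term is $O(\lambda^5)=O(\lambda h)$. This proves the first part.

For the second part, note that $f\gamma\sigma$ is a sum of $m+1$ independent vectors. Of these, $m$ have norm at most $1/m$, and one has norm at most $q$. So its variance is at most $1/m+q^2$. By~\eqref{eq:bias}, its mean is within $q^2$ of $f\beta\sigma$, and both vectors have norm at most $1$. Thus
$$\E\|f\gamma\sigma\|^2\le\|f\beta\sigma\|^2+3q^2+\frac1m\le\|f\beta\sigma\|^2+\frac h2,$$
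because $12\lambda^6+\lambda^{10}\le\lambda^4/2$. Subtracting from $\|f\|^2$ completes the proof.
\end{proof}

\subsection{Choosing the Intervals}\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Let $c_i=\mu_{i+1}\cdots\mu_n$, so that $c_n$ is the identity. We maintain the first unprocessed index $l$ and the convolution $a$ of the sketches chosen so far. Initially $l=1$ and $a$ is the identity. Each round proceeds as follows.

Let $r\in\{l-1,\dots,n\}$ be the largest index for which $\beta=\mu_l\cdots\mu_r$ satisfies
$$V_\beta(\sqrt a)\le h\qquad\text{and}\qquad V'_\beta(\sqrt{c_r})\le h.$$
The index $r=l-1$ always qualifies. Draw a sketch $\gamma$ of $\{l,\dots,r\}$ from Lemma~\ref{lem:sketch} with $c=c_r$. If the interval is empty, let $\gamma$ be the identity, for which both conclusions of the lemma are trivial. If $r=n$, stop. Otherwise, take $\mu_{r+1}$ as its own sketch, and set $a\leftarrow a\gamma\mu_{r+1}$ and $l\leftarrow r+2$. The process ends after at most $n+1$ rounds.

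\emph{The number of rounds.} Consider the potential $\Phi=H(a)-H(c_{l-1})$. The law $a$ is supported within the support of $X_1\cdots X_{l-1}$. The support of any prefix or suffix of the product has a translate inside $\supp X$. So both entropies lie in $[0,L]$, and $|\Phi|\le L$. By Lemma~\ref{lem:entropy}, $H(a)$ never decreases and $H(c_{l-1})$ never increases.

In every round but the last, the index $r+1$ violates one of the two conditions. If it violates the second, the mirror image of Lemma~\ref{lem:entropy} gives $H(c_{l-1})-H(c_{r+1})>h$. If it violates the first, then Lemmas~\ref{lem:entropy} and~\ref{lem:sketch} give, conditionally on the earlier rounds,
$$\E\big[H(a\gamma\mu_{r+1})-H(a)\big]\ge\E\,V_{\gamma\mu_{r+1}}(\sqrt a)\ge V_{\beta\mu_{r+1}}(\sqrt a)-\frac h2>\frac h2.$$
In either case $\Phi$ grows by at least $h/2$ in conditional expectation. So the expected number of rounds is at most $4L/h+1\le5L/h$.

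\emph{The error.} The law $ac_{l-1}$ starts as the law of $X$. Each round replaces $a\beta c_r$ by $a\gamma c_r$, and the last replacement produces the convolution of all the sketches. By Lemma~\ref{lem:sketch}, each replacement has conditional expected error $O(\lambda h)$. The expected total error is therefore $O(\lambda L)$, which is at most $\ve/3$ when $c_0$ is small.

By Markov's inequality, some run of the process has at most $15L/h$ rounds and error at most $\ve$. Each round creates at most two intervals, so $M\le30L/h=O(L^5/\ve^4)$.
\end{proof}

\section{Details from Section~\ref{sec:sim}}\label{app:sim}

Fix lists $x,y$ and laws $\mu,\mu',\nu$ as in Lemma~\ref{lem:merge}. We write $\avg_i$ for the average over $i\in[m]$. We will replace the $N$ copies of $\mu\mu'$ by $\nu$ one at a time. The past then depends on $\pi$, so we need estimates that hold for all pasts at once.

\subsection{The Average Sensitivity of a List}

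Let $\tau_i\le m$ be the least nonnegative number such that $\|f(x_i-\mu)\|^2\le\tau_iV_\mu(f)$ for all $f\in\ell_2(G)$. Similarly, let $\tau'_i$ be the least nonnegative number such that $\|(y_i-\mu')f\|^2\le\tau'_iV'_{\mu'}(f)$ for all $f$. Polylogarithmic bounds on quantities of this kind underlie the sparsifiers of~\cite{HLM25,BKLM25}. We give a short entropy proof of the bound we need.

\begin{lemma}\label{lem:sens}
We have $\avg_i\tau_i\le120L$ and $\avg_i\tau'_i\le120L$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $\tau$. Let $\kappa$ be the law of $x_ix_j^{-1}$ for independent uniform $i,j$. For $v\in G$, let $k_v$ be the least $k\ge0$ with $\dtv(\kappa^kv,\kappa^{k+1})\le1/2$. By Markov's inequality, \eqref{eq:metrics} and Lemma~\ref{lem:entropy},
$$\Pr_{v\sim\kappa}[k_v>k]\le2\big(H(\kappa^{k+1})-H(\kappa^k)\big).$$
Summing over $k\ge0$ gives $\E_{v\sim\kappa}k_v\le2L$.

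Fix $f$ and put $V=V_\mu(f)$. The operator $f\mapsto f\kappa$ is the operator $f\mapsto f\mu$ followed by its adjoint. So it is symmetric with spectrum in $[0,1]$, and $\langle f,f-f\kappa\rangle=V$. Since $1-u^k\le k(1-u)$ on $[0,1]$,
$$\E_{z\sim\kappa^k}\|fz-f\|^2=2\langle f,f-f\kappa^k\rangle\le2kV.$$

Now take $v\in\supp\kappa$ and $k=k_v$. The set $W=\{z:\|fz-f\|^2\le10(k+1)V\}$ has mass at least $4/5$ under both $\kappa^k$ and $\kappa^{k+1}$. For $z\sim\kappa^k$, we therefore have $\Pr[z\in W]\ge4/5$ and $\Pr[zv\in W]\ge3/10$. So some $z$ satisfies both conditions, and
$$\|fv-f\|\le\|fv-fzv\|+\|fzv-f\|\le2\sqrt{10(k_v+1)V}.$$
Finally, convexity gives $\|f(x_i-\mu)\|^2\le\avg_j\|fx_ix_j^{-1}-f\|^2$. Since $k_v$ does not depend on $f$, we conclude that $\avg_i\tau_i\le40\,\E_{v\sim\kappa}(k_v+1)\le120L$.
\end{proof}

\subsection{Cancellation in a Random Pairing}

Let $Q$ and $Q'$ be the positive semidefinite operators on $\ell_2(G)$ with $\|Qf\|^2=V_\mu(f)$ and $\|Q'f\|^2=V'_{\mu'}(f)$. Define operators $U_i$ and $U'_i$, vanishing on the kernels of $Q$ and $Q'$ respectively, by
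$$U_iQf=f(x_i-\mu),\qquad U'_iQ'f=(y_i-\mu')f.$$
Then $\|U_i\|^2=\tau_i$, $\|U'_i\|^2=\tau'_i$, and $\sum_iU_i=\sum_iU'_i=0$. Put $\theta_i=\tau_i+1$ and $\theta'_i=\tau'_i+1$. We measure the quality of $\pi$ by two numbers:
\begin{align*}
\eta&=\max\Big\{\big\|\avg_iU_i\otimes U'_{\pi(i)}\big\|,\ \big\|\avg_iU_i^{T}\,\Pi\,U'_{\pi(i)}\big\|\Big\},\\
\zeta&=\avg_i\Big(\theta_i\sqrt{\theta'_{\pi(i)}}+\sqrt{\theta_i}\,\theta'_{\pi(i)}\Big).
\end{align*}

\begin{lemma}\label{lem:pairing}
We have $\E\eta=O(L^{3/2}/\sqrt m)$ and $\E\zeta=O(L^{3/2})$.
\end{lemma}
\begin{proof}
Each $\pi(i)$ is uniform, so the bound on $\zeta$ follows from Lemma~\ref{lem:sens} and Jensen's inequality.

For $\eta$, let $\Psi(i,j)$ denote either $U_i\otimes U'_j$ or $U_i^T\Pi U'_j$. These matrices have dimension at most $|G|^2$. They satisfy $\|\Psi(i,j)\|^2\le\tau_i\tau'_j$ and $\sum_j\Psi(i,j)=0$. Let $S(\pi)=\sum_i\Psi(i,\pi(i))$.

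Draw a uniform perfect matching of $[m]$, independent of $\pi$, and let $\iota$ be the involution that swaps matched indices. Each $\iota(i)$ is uniform on $[m]\setminus\{i\}$, so $\E_\iota S(\pi\circ\iota)=-S(\pi)/(m-1)$. By Jensen's inequality,
$$\E\|S(\pi)\|^2\le\E\|S(\pi)-S(\pi\circ\iota)\|^2.$$
The difference on the right is a sum, over the matched pairs $\{i,j\}$, of the terms
$$\Psi(i,\pi(i))+\Psi(j,\pi(j))-\Psi(i,\pi(j))-\Psi(j,\pi(i)).$$
Exchanging $\pi(i)$ and $\pi(j)$ preserves the distribution of $\pi$, negates this term, and leaves the other terms unchanged. So we may multiply the terms by independent uniform signs without changing the distribution of the sum. Given the matching, the term for $\{i,j\}$ has expected squared norm at most $8(\tau_i+\tau_j)\avg_k\tau'_k$. Proposition~\ref{prop:khintchine} and Lemma~\ref{lem:sens} now give $\E\|S(\pi)\|^2=O(mL^3)$. Hence $\E\eta^2=O(L^3/m)$.
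\end{proof}

The next two lemmas are deterministic. The first shows that merging does not destroy variance.

\begin{lemma}\label{lem:keepvar}
If $\eta\le1/2$, then $V_\mu(f)\le2V_\nu(f)$ for all $f\in\ell_2(G)$.
\end{lemma}
\begin{proof}
Let $u=f\nu$. Then
$$V_\nu(f)=\avg_i\|fx_iy_{\pi(i)}-u\|^2=\avg_i\|fx_i-uy_{\pi(i)}^{-1}\|^2.$$
Subtracting the mean of the vectors $fx_i-uy_{\pi(i)}^{-1}$ can only decrease this average. Since $uy_j^{-1}=\Pi(y_j\,\Pi u)$, the centered vectors are $U_iQf-\Pi U'_{\pi(i)}Q'\Pi u$. Write $V=V_\mu(f)$ and $V'=V'_{\mu'}(\Pi u)$. Expanding the square gives
$$V_\nu(f)\ge V+V'-2\eta\sqrt{VV'}\ge(1-\eta^2)V.\qedhere$$
\end{proof}

The second bounds the total variation cost of one substitution, with no factor of $\sqrt{|G|}$.

\begin{lemma}\label{lem:onestep}
Let $a,c$ be laws, and put $V=V_\mu(\sqrt a)$ and $V'=V'_{\mu'}(\sqrt c)$. Then
$$\|a(\nu-\mu\mu')c\|_1\le4\eta\sqrt{VV'}+2\zeta\big(V\sqrt{V'}+V'\sqrt V\big).$$
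\end{lemma}
\begin{proof}
Because $\pi$ is a permutation, $\nu-\mu\mu'=\avg_i(x_i-\mu)(y_{\pi(i)}-\mu')$. Hence
$$a(\nu-\mu\mu')c=\avg_iF_iF'_{\pi(i)},\qquad\text{where }F_i=a(x_i-\mu)\text{ and }F'_j=(y_j-\mu')c.$$

Let $f=\sqrt a$, $g=f\mu$ and $e_i=fx_i-g=U_iQf$. Then $\|g\|\le1$ and $\avg_ie_i=0$. Since $ax_i=(g+e_i)\odot(g+e_i)$,
$$F_i=2g\odot e_i+\big(e_i\odot e_i-\avg_j e_j\odot e_j\big).$$
Call the first term $\hat F_i$. Using $\|e_i\|^2\le\tau_iV$ and $\avg_j\|e_j\|^2=V$, we obtain
$$\|\hat F_i\|_1\le2\sqrt{\theta_iV},\qquad\|F_i-\hat F_i\|_1\le\theta_iV,\qquad\|F_i\|_1\le2\avg_j\|e_i-e_j\|\le2\sqrt{\theta_iV},$$
where the last bound uses~\eqref{eq:metrics}. Define $g'$, $e'_j$ and $\hat F'_j$ in the mirrored way from $\sqrt c$. They satisfy the same bounds with $\theta'_j$ and $V'$.

Now split each product as
$$F_iF'_j=\hat F_i\hat F'_j+(F_i-\hat F_i)F'_j+\hat F_i(F'_j-\hat F'_j).$$
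With $j=\pi(i)$, the last two terms contribute at most $2\zeta(V\sqrt{V'}+V'\sqrt V)$ to the $\ell_1$ norm of the average. For the first term, Cauchy--Schwarz on $G\times G$ gives
\begin{align*}
\big\|\avg_i\hat F_i\hat F'_{\pi(i)}\big\|_1
&\le4\sum_{z,z'\in G}g(z)g'(z')\,\big|\avg_ie_i(z)e'_{\pi(i)}(z')\big|\\
&\le4\,\big\|\avg_ie_i\otimes e'_{\pi(i)}\big\|\;\le\;4\eta\sqrt{VV'}.\qedhere
\end{align*}
\end{proof}

\subsection{Summing the Substitutions}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Fix a permutation with $\eta\le1/2$. For $j\in[N]$, let $a_j=(\nu\omega)^{j-1}$ and $c_j=\omega(\mu\mu'\omega)^{N-j}$. Then
$$(\nu\omega)^N-(\mu\mu'\omega)^N=\sum_{j=1}^Na_j(\nu-\mu\mu')c_j.$$

Since $a_{j+1}=(\nu\omega)a_j$, the increments $H(a_j\nu)-H(a_j)$ are nonincreasing in $j$, by the second part of Lemma~\ref{lem:entropy}. Since also $a_{j+1}=a_j\nu\omega$, we have $H(a_j\nu)\le H(a_{j+1})$, so the increments add up to at most $L$. The $j$th increment is therefore at most $L/j$. Lemmas~\ref{lem:keepvar} and~\ref{lem:entropy} give
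$$V_\mu(\sqrt{a_j})\le2V_\nu(\sqrt{a_j})\le\frac{2L}j.$$
In the same way, $c_{j-1}=c_j(\mu\mu'\omega)=(\omega\mu)\mu'c_j$, and the mirror image of Lemma~\ref{lem:entropy} gives
$$V'_{\mu'}(\sqrt{c_j})\le H(\mu'c_j)-H(c_j)\le\frac L{N+1-j}.$$

Splitting each sum at $N/2$ shows that
$$\sum_{j=1}^N\frac1{\sqrt{j(N+1-j)}}=O(1),\qquad\sum_{j=1}^N\frac1{j\sqrt{N+1-j}}=O\!\left(\frac{\ln(2N)}{\sqrt N}\right).$$
So Lemma~\ref{lem:onestep} yields
$$\dtv\big((\nu\omega)^N,(\mu\mu'\omega)^N\big)=O\!\left(\eta L+\zeta L^{3/2}\,\frac{\ln(2N)}{\sqrt N}\right).$$
This bound also holds when $\eta>1/2$, since the left side is at most $1$. Taking expectations over $\pi$ and applying Lemma~\ref{lem:pairing} completes the proof.
\end{proof}

\end{document}
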